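# Minimax Sparse Regression under Measurement Constraints: Tight Budget Overheads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian linear model $\boldsymbol y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$ with $s$-sparse $\boldsymbol\beta$, when responses can be measured for only a few rows of an arbitrary $n\times p$ pool $\mathbf X$ (repetitions allowed). A procedure has *overhead* $\alpha$ if, on every pool, it attains with $\alpha k$ measurements the minimax risk of the best $k$-measurement algorithm for that pool. For $k\le p$, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we determine the optimal overhead up to constants in two regimes.

Overhead $O(s\log p)$ is attainable in expected time $p^{2s}$ times a polynomial, and for every fixed $s\ge3$ any polynomial-time procedure has overhead $\Omega(s\log p)$. If the rows must be selected in polynomial time while $s$ grows, the optimal overhead is $\Theta(p)$, and a design that ignores sparsity attains it. Sequential selection in polynomial time cannot achieve overhead $p^{1-\delta}$ for any $\delta>0$, even on pools with polynomially bounded entries.

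## 1. Introduction

Consider the sparse linear model

$$\boldsymbol y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \|\boldsymbol\beta\|_0\le s,\tag{1}$$

where $\mathbf X$ is a known $n\times p$ matrix with rows $\boldsymbol x_1,\dots,\boldsymbol x_n$, the noise coordinates are independent $\mathcal N(0,\sigma^2)$, and $1\le s\le p/2$. We assume nothing about the rank, coherence or conditioning of $\mathbf X$. Given responses $\tilde{\boldsymbol y}$ on a multiset $S$ of rows, the standard estimator for minimax purposes is best subset selection (Raskutti et al., 2011):

$$\hat{\boldsymbol\beta}\in\arg\min_{\|\boldsymbol b\|_0\le s}\|\tilde{\boldsymbol y}-\mathbf X_S\boldsymbol b\|_2^2.\tag{2}$$

When responses are expensive, $S$ must be chosen as well. Wang & Singh (2016) posed this choice as a minimax problem. For unrestricted $\boldsymbol\beta$ and a large budget $k$, they solved it within a factor $1+\epsilon$ by sampling from the solution of a convex program. Later work reduced the required budget to $O(p/\epsilon^2)$ and then $O(p/\epsilon)$ (Allen-Zhu et al., 2021; Nikolov et al., 2022).

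These guarantees need $k\ge p$, whereas sparsity can make far fewer measurements sufficient. Wang et al. (2017, Section 6.3) therefore asked for a subsampling algorithm that attains the minimax rate over sparse models. The work we know of gives selection heuristics (Aghazadeh et al., 2017; Joneidi et al., 2018), or treats special pools and designs for a known or estimated support (Davenport et al., 2016). None of it competes with the minimax risk of an arbitrary pool.

In this paper we answer the question by determining how many extra measurements an efficient procedure needs. For $k\le p$, a reweighting algorithm matches the minimax risk of budget $k$ with $O(ks\log p)$ measurements. Like (2), it runs in time $p^{O(s)}$ times a polynomial (Theorem 3.1). Under standard complexity assumptions, neither feature can be improved:

- The factor $s\log p$ is optimal in polynomial time for every fixed $s\ge3$ (Theorem 4.1).
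- If the exponent of the running time is $o(s)$, the optimal factor is $\Theta(p)$. Such a procedure needs nearly $p$ measurements even to guarantee finite risk on pools where $2s+1$ suffice (Theorem 4.2).

Evaluating the spark or restricted isometry constant of a given matrix is known to be NP-hard (Tillmann & Pfetsch, 2014). This does not by itself make good designs hard to find, since a procedure need not certify its output. The closest analogues of the $s\log p$ bound are the $\Theta(\log|\mathcal C|)$ overhead for actively learning an explicitly listed binary class $\mathcal C$ (Dasgupta, 2004; Price & Zhou, 2023) and greedy row selection for group testing (Thai & Znati, 2009). Here the class is a continuum with unbounded loss, and a hard instance must encode its $p^{\Omega(s)}$ constraints in only $p$ columns.

## 2. A sparse minimax framework

We use the measurement model of Wang & Singh (2016), without its rank and budget restrictions.

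**Definition 2.1 (Subsampling algorithms).** *An algorithm $A\in\mathcal A(k)$ inspects $\mathbf X$ and selects, possibly at random, a multiset $S$ of at most $k$ rows. It receives a response with fresh noise for each element of $S$ and outputs $\hat{\boldsymbol\beta}$. An algorithm in $\mathcal A^{\rm seq}(k)$ may also use earlier responses to select later rows.*

The worst-case risk and the minimax risk are

$$r_s(A)=\sup_{\|\boldsymbol\beta\|_0\le s}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2,\qquad R_s(k)=\inf_{A\in\mathcal A(k)}r_s(A).\tag{3}$$

Define $R_s^{\rm seq}(k)$ in the same way. These quantities depend on the pool and may be infinite.

**Definition 2.2 (Overhead).** *A procedure takes $(\mathbf X,s,k)$ as input and acts as a subsampling algorithm. It has overhead $\alpha$ if, on every input, it makes at most $\alpha k$ measurements and has worst-case risk at most $R_s(k)$. Its selection time is the expected time it spends choosing rows.*

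Procedures are non-sequential unless stated otherwise. We take $\mathbf X$ to have integer entries, which covers rational pools after scaling. We write $L$ for the input length, with $k$ in unary. Our lower bounds restrict only the selection time, so the estimator may use unlimited computation. Logarithms are natural.

## 3. Subsampling with overhead $s\log p$

**A combinatorial criterion.** Let $\mathcal V$ be the set of $2s$-sparse unit vectors, and put

$$\phi(S)=\min_{\boldsymbol v\in\mathcal V}\|\mathbf X_S\boldsymbol v\|_2^2.\tag{4}$$

A fixed design admits finite risk exactly when $\phi(S)>0$. The obvious relaxation of (4), which gives the rows fractional multiplicities, is useless when $k<p$. For example, it rates a large multiple of $\mathbf I_p$ as an excellent pool, although no $k$ of its rows identify $\boldsymbol\beta$.

**A truncated convex relaxation.** We cap the contribution of each row. For $\lambda>0$ let

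$$g_\lambda(\boldsymbol x,\boldsymbol v)=\min\{\langle\boldsymbol x,\boldsymbol v\rangle^2/\lambda,\ 1\}.$$

Call $\lambda$ *feasible* if some probability vector $\boldsymbol\pi$ satisfies

$$\sum_{i=1}^n\pi_i\,g_\lambda(\boldsymbol x_i,\boldsymbol v)\ge\frac1{2k}\qquad\text{for all }\boldsymbol v\in\mathcal V.\tag{5}$$

Every positive number below a feasible one is feasible. Let $\lambda_{\rm opt}$ be the supremum of the feasible values, or $0$ if there are none. Truncation is a familiar device in covering problems, including robust observation selection (Krause et al., 2008).

**The subsampling algorithm.** We adapt the reweighting method of Clarkson (1995) and Brönnimann & Goodrich (1995). Let $m$ be the number of measurements allowed and $H=\max\{1,\max_{ij}|X_{ij}|\}$. Put

$$\lambda_{\max}=2k\max_i\|\boldsymbol x_i\|_2^2,\qquad \lambda_{\min}=(2sH)^{-4s}.$$

For $\lambda=\lambda_{\max},\lambda_{\max}/2,\dots$, as long as $\lambda\ge\lambda_{\min}/2$, set $u_1=\dots=u_n=1$ and repeat the following round.

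1. Draw a multiset $S$ of $m$ independent rows from $\pi_i=u_i/\sum_ju_j$.
2. If $\phi(S)\ge\lambda m/(8k)$, measure $S$, output (2) and stop. Otherwise find $\boldsymbol v\in\mathcal V$ with $\|\mathbf X_S\boldsymbol v\|_2^2<\lambda m/(8k)$.
3. If $\sum_i\pi_ig_\lambda(\boldsymbol x_i,\boldsymbol v)\le1/(4k)$, update $u_i\leftarrow u_i(1+g_\lambda(\boldsymbol x_i,\boldsymbol v))$ for all $i$. After more than $11k\log n$ updates, move to the next $\lambda$.

If every $\lambda$ is abandoned, output $\mathbf 0$. Only the accepted sample is ever measured.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds for every $\mathbf X,s,k$ and every $m\ge C_0ks\log(epk)$, with the convention $1/0=\infty$. The minimax risks satisfy*

$$\min\{R_s(k),\ R_{2s}^{\rm seq}(k)\}\ge\frac{\sigma^2}{64\lambda_{\rm opt}},$$

*and the algorithm $A\in\mathcal A(m)$ above satisfies*

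$$r_s(A)\le\frac{512\,ks\log(ep/s)}{m}\cdot\frac{\sigma^2}{\lambda_{\rm opt}}.$$

*Its expected running time, including estimation, is $p^{2s}\,\mathrm{poly}(L,m)$. Hence overhead $O(s\log(epk))$ is attainable, which is $O(s\log p)$ when $k\le p$.*

The overhead does not depend on $n$, on the row norms or on any condition number. The theorem also limits the value of feedback on every pool: for an absolute constant $C$,

$$R_s(\lceil Cks\log(epk)\rceil)\le R^{\rm seq}_{2s}(k).$$

## 4. Computational limits

For fixed $s$ our algorithm runs in polynomial time. No polynomial running time, whatever its degree, improves the order of its overhead.

**Theorem 4.1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix $s\ge3$. No procedure with selection time $\mathrm{poly}(L)$ has overhead $(s\log p)/13$ on inputs with $k\le p$. This holds even if it is only required to have finite risk whenever $R_s(k)<\infty$.*

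Next we consider procedures that are substantially faster than enumerating supports. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, 3SAT on $d$ variables has no bounded-error algorithm running in time $O(2^{cd})$.

**Theorem 4.2.** *Some procedure with selection time $\mathrm{poly}(L)$, whose selection does not depend on $s$, has overhead $6p$.*

*Conversely, let $s$ be part of the input. Consider a procedure with selection time $\mathrm{poly}(L)$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, or with selection time $f(s)L^{o(s)}$ for any function $f$, assuming rETH. Then:*

*(a) It does not have overhead $10^{-5}p$, even on inputs with $k=4s\le p$.*

*(b) For each fixed $\delta\in(0,1)$, it cannot guarantee finite risk with fewer than $p-p^\delta$ measurements on all pools with $R_s(2s+1)<\infty$.*

For comparison with (b), a basis of the row space has at most $p$ rows and gives finite risk whenever any design does.

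The pools behind these two theorems have very large entries. At the price of a factor $p^\delta$, the polynomial-time barrier persists with small entries and with feedback.

**Theorem 4.3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, fix $\delta\in(0,1)$, and let $s$ be part of the input. No sequential procedure with selection time $\mathrm{poly}(L)$ has overhead $p^{1-\delta}$ relative to the non-sequential risk $R_s(k)$. This holds even on pools that have integer entries of magnitude $O(p^3)$ and contain $k\le p$ rows $S$ with $\phi(S)\ge1$.*

All three lower bounds are worst-case over pools. They do not exclude better guarantees for particular families, such as Fourier pools.

## 5. Proofs

### 5.1. Two statistical lemmas

**Lemma 5.1.** *For a fixed $S$, the estimator (2) has worst-case risk at most $32\sigma^2s\log(ep/s)/\phi(S)$. Any non-sequential algorithm for which $\phi(S)=0$ with positive probability has infinite worst-case risk.*

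*Proof.* The first claim is standard. Put $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta$. By (2), $\|\mathbf X_S\boldsymbol\Delta\|_2^2\le2\langle\boldsymbol\varepsilon,\mathbf X_S\boldsymbol\Delta\rangle$, so

$$\phi(S)\|\boldsymbol\Delta\|_2^2\le4\max_{|T|=2s}\|\mathbf P_T\boldsymbol\varepsilon\|_2^2,$$

where $\mathbf P_T$ projects onto the span of the columns of $\mathbf X_S$ indexed by $T$. Since $\mathbb E\exp(\|\mathbf P_T\boldsymbol\varepsilon\|_2^2/(4\sigma^2))\le2^s$, Jensen's inequality bounds the expected maximum by

$$4\sigma^2\log\Big(2^s\tbinom p{2s}\Big)\le8\sigma^2s\log(ep/s).$$

For the second claim, some particular $S$ of positive probability has a null vector $\boldsymbol v\in\mathcal V$. Every multiple of $\boldsymbol v$ is a difference of two $s$-sparse vectors that $S$ cannot distinguish. ∎

**Lemma 5.2.** *Let $w_i$ be the expected number of times that $A$ measures row $i$ when $\boldsymbol\beta=\mathbf 0$. Let $\boldsymbol v$ be a unit vector with $\sum_iw_ig_\lambda(\boldsymbol x_i,\boldsymbol v)\le1/2$. Suppose that either $A$ is non-sequential and $\|\boldsymbol v\|_0\le2s$, or $A$ is sequential and $\|\boldsymbol v\|_0\le s$. Then $r_s(A)\ge\sigma^2/(64\lambda)$.*

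*Proof.* Put $\theta=\sigma/(2\sqrt\lambda)$. Choose $s$-sparse $\boldsymbol\beta^0,\boldsymbol\beta^1$ with $\boldsymbol\beta^1-\boldsymbol\beta^0=\theta\boldsymbol v$, taking $\boldsymbol\beta^0=\mathbf 0$ in the sequential case. Let $P_0,P_1$ be the laws of the transcript, including the random seed. In both cases the expected counts under $P_0$ are $w_i$.

Let $G$ be the event that the sum of $g_\lambda(\boldsymbol x,\boldsymbol v)$ over all measurements is below $1$. Markov's inequality gives $P_0(G)\ge1/2$.

Modify $A$ to halt just before any measurement that would bring this sum to $1$ or more, and let $Q_0,Q_1$ be the resulting laws. The rows it measures satisfy $\sum\langle\boldsymbol x,\boldsymbol v\rangle^2<\lambda$. By the chain rule,

$$\mathrm{KL}(Q_0\|Q_1)\le\frac{\theta^2\lambda}{2\sigma^2}=\frac18,$$

so Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_1)\le1/4$. The modification has no effect on $G$. Therefore

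$$\int\min(dP_0,dP_1)\ge Q_0(G)-\mathrm{TV}(Q_0,Q_1)\ge\frac14.$$

Finally, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_2^2+\|\hat{\boldsymbol\beta}-\boldsymbol\beta^1\|_2^2\ge\theta^2/2$. The two risks thus sum to at least $\theta^2/8$, and one of them is at least $\theta^2/16=\sigma^2/(64\lambda)$. ∎

### 5.2. Proof of Theorem 3.1

**The lower bound.** Take an algorithm with budget $k$ and any $\lambda>\lambda_{\rm opt}$. Choose a probability vector $\boldsymbol\pi\ge\boldsymbol w/k$. Since (5) fails, some $\boldsymbol v\in\mathcal V$ has $\sum_iw_ig_\lambda(\boldsymbol x_i,\boldsymbol v)<1/2$. Apply Lemma 5.2, at sparsity $2s$ in the sequential case, and let $\lambda\downarrow\lambda_{\rm opt}$.

**Each round stops or updates with probability at least $1/2$.** We use the following theorem of Li et al. (2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension $d$, and let $\gamma,\nu,\eta\in(0,1/2]$. For an absolute constant $C$, if

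$$m\ge \frac{C}{\gamma^{2}\nu}\Big(d\log\frac1\nu+\log\frac1\eta\Big),$$

then with probability at least $1-\eta$ the empirical and true means for $m$ independent samples satisfy

$$|P_mf-Pf|\le\gamma(P_mf+Pf+\nu)\qquad\text{for all }f\in\mathcal F.$$

Fix a set $T$ of $2s$ coordinates, and consider the functions $g_\lambda(\cdot,\boldsymbol v)$ with $\boldsymbol v$ supported in $T$. Only thresholds $z\in[0,1)$ can occur in a shattered set. For these, $g_\lambda(\boldsymbol x,\boldsymbol v)>z$ is equivalent to $|\langle\boldsymbol x,\boldsymbol v\rangle|>\sqrt{\lambda z}$. The pattern on $d\ge 2s$ pairs $(\boldsymbol x,z)$ is thus determined by the signs of $2d$ affine functions on $\mathbb R^{2s}$. Shattering requires $2^d\le(O(d/s))^{2s}$, so the pseudo-dimension is $O(s)$.

Take $\gamma=1/5$, $\nu=1/(4k)$ and $\eta=1/(2\binom p{2s})$, and apply a union bound over $T$. Our assumption on $m$ suffices if $C_0$ is large. When $Pf\ge\nu$, the conclusion above gives $P_mf\ge Pf/2$. So, with probability at least $1/2$, every $\boldsymbol v\in\mathcal V$ with $\sum_i\pi_ig_\lambda(\boldsymbol x_i,\boldsymbol v)>1/(4k)$ satisfies

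$$\|\mathbf X_S\boldsymbol v\|_2^2\ge\lambda\sum_{i\in S}g_\lambda(\boldsymbol x_i,\boldsymbol v)\ge\frac{\lambda m}{8k}.$$

On this event, either Step 2 stops or the vector it finds triggers an update.

**A feasible $\lambda$ is never abandoned.** Let $\boldsymbol\pi^*$ satisfy (5). We have $\log(1+z)\ge z\log2$ on $[0,1]$, and each update multiplies $\sum_iu_i$ by at most $1+1/(4k)$. After $t$ updates,

$$\frac{t\log2}{2k}\le\sum_i\pi_i^*\log u_i\le\log\sum_iu_i\le\log n+\frac t{4k}.$$

Since $(\log2)/2-1/4>1/11$, this forces $t\le11k\log n$.

**If $\lambda_{\rm opt}>0$, then $\lambda_{\min}\le\lambda_{\rm opt}\le\lambda_{\max}$.** The upper bound follows from $g_\lambda(\boldsymbol x_i,\boldsymbol v)\le\|\boldsymbol x_i\|_2^2/\lambda$.

For the lower bound, let $\boldsymbol\pi$ satisfy (5) for some $\lambda$. Take $\boldsymbol v\in\mathcal V$ supported in a set $T$ of size $2s$, and let $I=\{i:\langle\boldsymbol x_i,\boldsymbol v\rangle^2<\lambda_{\min}\}$. A nonsingular $2s\times2s$ submatrix of $\mathbf X$ has determinant of magnitude at least $1$ and norm at most $2sH$. Its squared smallest singular value is therefore at least $(2sH)^{2-4s}\ge2s\lambda_{\min}$.

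It follows that $\mathbf X_{I,T}$ has rank less than $2s$, so some $\boldsymbol v'\in\mathcal V$ is orthogonal to all rows in $I$. Then

$$\frac1{2k}\le\sum_i\pi_ig_\lambda(\boldsymbol x_i,\boldsymbol v')\le\sum_{i\notin I}\pi_i\le\sum_i\pi_ig_{\lambda_{\min}}(\boldsymbol x_i,\boldsymbol v).$$

Hence $\lambda_{\min}$ is feasible.

**Risk and running time.** The risk bound is vacuous if $\lambda_{\rm opt}=0$. Otherwise the first value in the halving sequence that is below $\lambda_{\rm opt}$ is feasible and at least $\lambda_{\rm opt}/2$. The algorithm therefore stops almost surely, with $\phi(S)\ge\lambda_{\rm opt}m/(16k)$. Lemma 5.1 gives the risk bound. Comparing it with the lower bound gives the overhead once $C_0\ge2^{15}$.

There are $\mathrm{poly}(L)$ values of $\lambda$, each taking $O(1+k\log n)$ rounds in expectation. Step 2 tests, for each $T$, whether $\mathbf X_{S,T}^\top\mathbf X_{S,T}-\frac{\lambda m}{8k}\mathbf I$ is positive semidefinite. Symmetric Gaussian elimination does this exactly and otherwise returns a rational violating direction. The values $g_\lambda$ and the weights are then rational with polynomial bit length. Computing (2) takes $\binom ps$ least squares fits. ∎

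### 5.3. Two tools for the reductions

The first tool prescribes the sparse null vectors of a matrix that has only $2s$ rows. It uses a modified moment curve known from work on degeneracy testing (Khachiyan, 1995; Erickson, 1999).

**Lemma 5.3.** *Given $s$ and distinct labels $\boldsymbol\ell_1,\dots,\boldsymbol\ell_p\in\mathbb Z^D$, one can construct in polynomial time a matrix $\mathbf Z\in\mathbb Z^{2s\times p}$ with the following property. Any $2s-1$ columns are independent, and $2s$ columns are dependent exactly when their labels sum to zero.*

*Proof.* Let $Q=1+2s\max_j\|\boldsymbol\ell_j\|_\infty$ and $t_j=\sum_d\ell_{jd}Q^{d-1}$. The $t_j$ are distinct, and $2s$ of them sum to zero exactly when their labels do. Take column $j$ to be

$$(1,t_j,\dots,t_j^{2s-2},t_j^{2s})^\top.$$

The first $2s-1$ rows form a Vandermonde matrix, which gives the first claim. A set $T$ of $2s$ columns is dependent exactly when some nonzero polynomial of degree at most $2s$, with no $t^{2s-1}$ term, vanishes on $\{t_j:j\in T\}$. That polynomial must be a multiple of $\prod_{j\in T}(t-t_j)$, so it exists exactly when $\sum_{j\in T}t_j=0$. ∎

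Call such a set of $2s$ columns a *zero-sum set*. These sets are exactly the supports of the nonzero $2s$-sparse null vectors of $\mathbf Z$.

The second tool extracts a decision from a design that cannot be verified. The pruning argument comes from the theory of selective and membership comparable sets (Selman, 1979; Ogihara, 1995).

Consider a search problem with levels $0,\dots,t$ and a single candidate at level $0$. Each candidate at a level before $t$ has at most $N$ efficiently computable children, and is *live* exactly when one of them is. Liveness at level $t$ is efficiently decidable. A *discarder* takes $B\ge2$ distinct candidates from one level and returns one of them. When exactly one of the $B$ is live, it must not return that one.

**Lemma 5.4.** *Liveness at level $0$ can be decided with at most $tBN$ calls to a discarder.*

*Proof.* Maintain a set of fewer than $B$ candidates. At each level, replace it by the set of its children. While at least $B$ remain, pass any $B$ to the discarder and delete the one returned. This never deletes the last live candidate. Check the survivors at level $t$. ∎

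We will twice build a discarder by the following **counting rule**. Suppose each candidate has its own row in a pool, and a procedure makes at most $Bw_0/4$ measurements. Suppose also that, when exactly one candidate is live, its row has expected count at least $w_0$ under $\boldsymbol\beta=\mathbf 0$.

Estimate all $B$ expected counts to within $w_0/4$ by repeated simulation, and return a candidate with the smallest estimate. Some expected count is at most $w_0/4$, so the returned candidate has expected count at most $3w_0/4$. By Hoeffding's inequality, $O(B^2\log(tBN))$ simulations per call make all calls correct with probability at least $0.9$.

Our reductions have bounded expected running time. Markov's inequality converts them to bounded-error algorithms with a worst-case time bound.

### 5.4. Proof of Theorem 4.1

Put $q=2s-2\ge4$. We apply two known polynomial-time reductions to the same 3SAT formula $\psi$.

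- Dinur et al. (2005) give a $q$-uniform hypergraph $(U,E)$ and an integer $a$. Its vertex cover number $\tau$ is at most $a$ if $\psi$ is satisfiable, and at least $(q-2)a\ge(s-1)a$ otherwise.
- Dinur & Steurer (2014) give a family $\mathcal F$ of sets covering $[N]$, with $N\ge|\psi|$, and an integer $b$. Its set cover number $\kappa$ is at most $b$ if $\psi$ is satisfiable, and at least $\frac b2\log N$ otherwise.

Taking disjoint copies of the hypergraph ensures $a\ge2s$. Padding $\psi$ before the second reduction ensures $N\ge|U|+|E|+q$. We may assume $a\le|U|$ and $b\le N$, since otherwise $\psi$ must be satisfiable.

**The pool.** Use three kinds of columns, with labels in $\mathbb Z^U\times\mathbb Z$:

| Column | Label |
|---|---|
| pair $(u,j)\in U\times[N]$ | $(\boldsymbol e_u,\ j)$ |
| edge $f\in E$ | $(-\sum_{u\in f}\boldsymbol e_u,\ 0)$ |
| slack $z\in[qN]$ | $(\mathbf 0,\ -z)$ |

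Thus $p=|U|N+|E|+qN\le N^2$. A zero-sum set with $r$ edge columns has $rq$ pair columns. The case $r=0$ leaves only slack columns, whose sum is nonzero. The case $r\ge2$ needs more than $2s=q+2$ columns. So the zero-sum sets are precisely

$$\{f\}\cup\{(u,j_u):u\in f\}\cup\Big\{z=\sum_{u\in f}j_u\Big\},\tag{6}$$

where $f\in E$ and the $j_u\in[N]$ are arbitrary.

The pool consists of the $2s$ rows of $\mathbf Z$ and the indicator rows of $\{u\}\times F$, for $u\in U$ and $F\in\mathcal F$. Set $k=ab+2s$, so that $k\le\min\{2ab,p\}$.

**Satisfiable formulas.** Select $\mathbf Z$ and the rows $(u,F)$ with $u$ in a minimum vertex cover and $F$ in a minimum set cover. This uses at most $k$ rows. Any $\boldsymbol v\in\mathcal V$ with $\mathbf Z\boldsymbol v=\mathbf 0$ has a support of the form (6). Some $u\in f$ is in the vertex cover, and some selected $F$ contains $j_u$. That row meets the support only at $(u,j_u)$, so it is not orthogonal to $\boldsymbol v$. Hence $\phi(S)>0$ and $R_s(k)<\infty$.

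**Unsatisfiable formulas.** Suppose $\phi(S)>0$. Call $u$ *saturated* if the sets $F$ with $(u,F)\in S$ cover $[N]$. If some edge $f$ had no saturated vertex, we could choose an uncovered $j_u$ for every $u\in f$. The null vector of $\mathbf Z$ supported on (6) would then be orthogonal to all of $S$. So the saturated vertices form a vertex cover, and

$$|S|\ge\tau\kappa\ge\frac{(s-1)ab\log N}2\ge\frac{(s-1)k\log p}8\ge\frac{ks\log p}{12}.$$

Now run the supposed procedure and accept if $\phi(S)>0$, which is testable in polynomial time for fixed $s$. For satisfiable $\psi$ the procedure has finite risk, so we accept almost surely by Lemma 5.1. For unsatisfiable $\psi$ its budget is too small for acceptance. ∎

### 5.5. Proof of Theorem 4.2

**The upper bound.** By Bhaskara et al. (2023, Theorem 3.6), one can find in polynomial time a set $S_0$ of at most $3p$ rows such that every row is $\boldsymbol x_i=\mathbf X_{S_0}^\top\boldsymbol a_i$ with $\|\boldsymbol a_i\|_2\le1$. Measure each row of $S_0$ $2k$ times.

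Average two batches of responses, take the inner product with $\boldsymbol a_i$, and add independent noise if necessary. This simulates a measurement of any row $i$ with variance $\sigma^2/2$. We can therefore simulate any algorithm in $\mathcal A(k)$ at half the noise variance. By scaling, the minimax risk at that variance is $R_s(k)/2$, so risk at most $R_s(k)$ is attainable.

**The search problem.** Take a Subset Sum instance with $r$ items of $\mathrm{poly}(r)$ bits. Split the items evenly into an odd number $t\ge3$ of groups, adding zero items if needed. Let $Y_i$ be the set of subset sums of group $i$, so $|Y_i|\le N:=2^{\lceil r/t\rceil}$.

A candidate at level $\ell$ is an integer $z$, live if $z\in Y_{\ell+1}+\dots+Y_t$. Its children are $z-y$ for $y\in Y_{\ell+1}$. The initial candidate is the target, and at level $t$ only $0$ is live. Put $s=(t+1)/2$ and $B=\lceil(tN)^{1/\delta}\rceil$, taking $\delta=1/2$ for part (a).

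**The pool.** Given distinct candidates $z_1,\dots,z_B$ at level $\ell$, replace $Y_1,\dots,Y_\ell$ by $\{0\}$. Use labels in $\mathbb Z^t\times\mathbb Z$:

- an *ordinary* column labelled $(\boldsymbol e_i,y)$ for each $i$ and each $y\in Y_i$;
- a *candidate* column labelled $(-\mathbf 1,-z_j)$ for each $j\le B$.

Then $B\ge\max\{p/2,\ p-p^\delta\}$ and $p\ge4s$. A zero-sum set has as many columns from each $Y_i$ as it has candidate columns. Its size is $t+1$, so it has exactly one of each. Thus a candidate column lies in a zero-sum set exactly when the candidate is live.

Let $\Lambda=2s\max_{ij}|Z_{ij}|$ and $\mu=\Lambda^{-2s}$. Any independent set of columns of $\mathbf Z$ has Gram determinant at least $1$, so its singular values lie in $[\mu,\Lambda]$. Form $\tilde{\mathbf Z}$ by multiplying the candidate columns by $K_1=2s/\mu$ and the ordinary columns by $K_2=K_1\Lambda/\mu$. The pool consists of the rows of $\tilde{\mathbf Z}$ and one standard basis row for each candidate column.

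**The minimax risk.** Suppose exactly one candidate is live, and index its column by $*$. We claim that every $2s$-sparse $\boldsymbol\Delta$ satisfies

$$\|\boldsymbol\Delta\|_2\le2|\Delta_*|+\frac{\|\tilde{\mathbf Z}\boldsymbol\Delta\|_2}{2s}.\tag{7}$$

If its support is not a zero-sum set, then $\|\tilde{\mathbf Z}\boldsymbol\Delta\|_2\ge\mu K_1\|\boldsymbol\Delta\|_2=2s\|\boldsymbol\Delta\|_2$. Otherwise $\boldsymbol\Delta=\boldsymbol\Delta'+\Delta_*\boldsymbol e_*$, where $\boldsymbol\Delta'$ uses $2s-1$ ordinary columns, and

$$\mu K_2\|\boldsymbol\Delta'\|_2\le\|\tilde{\mathbf Z}\boldsymbol\Delta\|_2+K_1\Lambda|\Delta_*|.$$

Since $\mu K_2=K_1\Lambda\ge2s$, this proves (7). In particular $R_s(2s+1)<\infty$.

With budget $4s$, measure $\tilde{\mathbf Z}$ once, obtaining $\boldsymbol y'$, and measure row $\boldsymbol e_*$ $2s$ times, obtaining the average $\bar y$. Let $\hat{\boldsymbol\beta}$ minimize

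$$F(\boldsymbol b)=2|\bar y-b_*|+\frac{\|\boldsymbol y'-\tilde{\mathbf Z}\boldsymbol b\|_2}{2s}$$

over $s$-sparse $\boldsymbol b$. By (7), $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le F(\hat{\boldsymbol\beta})+F(\boldsymbol\beta)\le2F(\boldsymbol\beta)$. Hence

$$R_s(4s)\le32\cdot\frac{\sigma^2}{2s}+\frac2{s^2}\cdot2s\sigma^2=\frac{20\sigma^2}s.\tag{8}$$

**The discarders.** Still assuming one live candidate, take $\boldsymbol v\in\mathcal V$ with $\tilde{\mathbf Z}\boldsymbol v=\mathbf 0$. It is orthogonal to every row of the pool except $\boldsymbol e_*$.

For (b), Lemma 5.1 shows that a procedure with finite risk selects $\boldsymbol e_*$ almost surely. With fewer than $p-p^\delta\le B$ measurements, it omits the row of some candidate. Returning that candidate gives a discarder.

For (a), let $w$ be the expected count of row $\boldsymbol e_*$, which is positive for the same reason. Lemma 5.2 with $\lambda=2w$ gives risk at least $\sigma^2/(128w)$. By (8), $w\ge w_0:=s/2560$. The budget is at most

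$$10^{-5}p\cdot4s\le8\cdot10^{-5}Bs\le Bw_0/4,$$

so the counting rule gives a discarder.

**Running time.** The input length $L$ is bounded by a fixed polynomial in $B$, $t$ and $r$. Taking $t\in\{r,r+1\}$ gives $N=2$. A polynomial-time procedure would then put Subset Sum in $\mathsf{BPP}$, by Lemma 5.4.

Now suppose the selection time is $f(s)L^{h(s)}$ with $h(s)=o(s)$, and take $t$ to be a large constant. We solve Subset Sum in time

$$2^{O(r(1+h(s))/(\delta s))}\,\mathrm{poly}(r).$$

The coefficient of $r$ in the exponent can be made arbitrarily small. The standard reduction from 3SAT uses a number of items linear in the number of variables and clauses. With the sparsification lemma (Impagliazzo et al., 2001), this contradicts rETH. ∎

**Remark.** The barrier persists when $p$ is much larger than $n$. Give all labels an extra coordinate equal to zero, and append ordinary columns whose extra coordinates are distinct and positive. These lie in no zero-sum set. Since $n=B+2s\le2B$, the proof of (a) excludes overhead $10^{-5}n$ when $p=n^C$, for any fixed integer $C\ge2$.

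### 5.6. Proof of Theorem 4.3

The candidates are now the partial assignments of an initial segment of the variables of a 3SAT formula $\psi$. A candidate is live if the restricted formula is satisfiable.

We use the reduction of Bellare et al. (1993), in the form stated by Arora et al. (1997). It maps a formula in polynomial time to a set system and an integer $a$. If the formula is satisfiable, then $a$ sets partition the ground set. Otherwise every cover uses more than $4a$ sets. Foster et al. (2015) used such gaps to prove hardness of variable selection.

Apply this reduction to each of $B$ candidates, obtaining integers $a_j$ with maximum $\bar a$. Replace system $j$ by $\lceil\bar a/a_j\rceil$ disjoint copies, and put $s=2\bar a$. A live system then has an exact cover by at most $s-1$ sets. In any other system, no $2s$ sets form a cover.

Let $M=\mathrm{poly}(|\psi|)$ bound $s$ and the numbers of sets and elements in every system. Add empty sets so that each incidence matrix $\mathbf D_j$ has $M$ columns. Take $B=M^d$ for a constant integer $d>5/\delta$. We may assume $M$ is sufficiently large.

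**A compression matrix.** Following Kautz & Singleton (1964), choose a prime $q\in(2dM^2,4dM^2]$. Index the columns of a $0/1$ matrix $\mathbf W$ by $BM$ distinct polynomials of degree at most $d$ over $\mathbb F_q$. Each column is the indicator of the polynomial's graph in $\mathbb F_q^2$.

Two columns share at most $d$ of their $q$ ones. So among any $2M^2$ columns, each has a one in a row where the others vanish. Hence

$$\|\mathbf W\boldsymbol z\|_2\ge\|\boldsymbol z\|_2\qquad\text{whenever }\|\boldsymbol z\|_0\le2M^2.\tag{9}$$

**The pool.** Write a coefficient vector as $(\boldsymbol u_j,h_j)_{j\le B}$, with $\boldsymbol u_j\in\mathbb R^M$ and $h_j\in\mathbb R$, so $p=B(M+1)$. Put $K=128p^2$ and

$$\boldsymbol\rho_j=K\mathbf D_j\boldsymbol u_j-h_j\mathbf 1,$$

padded with zeros to length $M$. Let $\boldsymbol u$ and $\boldsymbol\rho$ be the concatenations over $j$. The rows of the pool are the linear forms giving the coordinates of $\mathbf W\boldsymbol u$, the coordinates of $\mathbf W\boldsymbol\rho$, and each $h_j$. All entries are integers of magnitude at most $KM=O(p^3)$. Put $k=2q^2+1=O(M^4)$.

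Suppose exactly one candidate, $*$, is live. Let $S$ consist of the first two groups of rows and the row $h_*$. Consider a $2s$-sparse coefficient vector. For $j\ne*$, the sets in the support of $\boldsymbol u_j$ miss some element, so $\|\boldsymbol\rho_j\|_2\ge|h_j|$. Both $\boldsymbol u$ and $\boldsymbol\rho$ have at most $2M^2$ nonzero entries, so (9) gives $\phi(S)\ge1$. By Lemma 5.1,

$$R_s(k)\le32\sigma^2s\log(ep/s)\le32\sigma^2p.$$

**The discarder.** Set $h_*=1$, let $\boldsymbol u_*$ be $1/K$ times the indicator of an exact cover by at most $s-1$ sets, and set all other coordinates to zero. Let $\boldsymbol v$ be the normalization of this $s$-sparse vector. Here $\boldsymbol\rho=\mathbf 0$, so every row other than $h_*$ has $|\langle\boldsymbol x,\boldsymbol v\rangle|\le s/K$.

By the choice of $d$, a procedure with overhead $p^{1-\delta}$ has budget $m\le kp^{1-\delta}\le B/16$. Put $\lambda=1/(4096p)$. Since $m,s\le p$, the rows other than $h_*$ contribute at most

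$$\frac{ms^2}{K^2\lambda}\le\frac14$$

to $\sum_iw_ig_\lambda(\boldsymbol x_i,\boldsymbol v)$. If row $h_*$ had expected count at most $1/4$, the sequential case of Lemma 5.2 would give risk at least $64\sigma^2p>R_s(k)$. Its expected count therefore exceeds $w_0=1/4$, and $m\le Bw_0/4$.

Under $\boldsymbol\beta=\mathbf 0$ the responses are pure noise. The polynomially many digits that the procedure reads can be simulated with negligible error in total variation. The counting rule and Lemma 5.4 now put 3SAT in $\mathsf{BPP}$. ∎
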